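# Maximum Entropy Correlated Equilibria: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ortiz, Schapire and Kakade proposed two gradient-based algorithms that converge to the maximum entropy approximate correlated equilibrium of a game. We prove their theorem, for both algorithms at once, from one identity and one inequality. The argument needs no duality theorem, no optimality conditions and no bound on the parameters. It applies unchanged to exact equilibria.

## 1 Introduction

A theory of play must say which of a game's equilibria to expect and how that equilibrium can be found. For correlated equilibria [Aumann, 1974], one answer to the first question is to choose the equilibrium of largest entropy. Ortiz et al. [2006] answered the second with two algorithms in the style of iterative scaling. Both keep a nonnegative parameter for each incentive constraint and update all the parameters in parallel. Their main theorem says that, for every $\epsilon>0$, the resulting distributions converge to the maximum entropy $\epsilon$-correlated equilibrium.

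This paper gives a simpler proof. We show that a round of either algorithm improves the objective by at least
$$\sum_i \min(\lambda_i,\ s_i/2,\ 1)^2,$$
where $\lambda_i$ is the parameter of constraint $i$ and $s_i$ is its current slack. The total improvement is finite, so each minimum tends to zero. Hence every limit point of the distributions satisfies the constraints, and the parameters of its non-tight constraints vanish along the corresponding subsequence. An elementary identity then shows that the limit point has maximum entropy.

The whole convergence proof consists of identity (1) and Sections 7.1 and 7.2.

## 2 Preliminaries

Consider a game with $n$ players, a set $\mathcal A$ of $m$ actions, and payoffs $M_k:\mathcal A^n\to\mathbb R$. Write $\boldsymbol a[k:b']$ for the joint action $\boldsymbol a$ with the action of player $k$ changed to $b'$. For $\epsilon\ge0$, a distribution $P$ on $\mathcal A^n$ is an *$\epsilon$-correlated equilibrium ($\epsilon$-CE)* if
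$$\sum_{\boldsymbol a:\,a_k=b}P(\boldsymbol a)\big(M_k(\boldsymbol a[k:b'])-M_k(\boldsymbol a)\big)\le\epsilon$$
for all players $k$ and actions $b\ne b'$. Every finite game has a mixed Nash equilibrium [Nash, 1951], and this is a $0$-CE.

For distributions on a finite set, let $H(q)=-\sum_j q_j\ln q_j$ and $\mathrm{KL}(q\|p)=\sum_j q_j\ln(q_j/p_j)$, both summed over the support of $q$. Recall that $H$ is nonnegative, continuous and strictly concave, and that $\mathrm{KL}\ge0$. The $\epsilon$-CE form a nonempty compact convex set, so exactly one of them has maximum entropy. We call it the *ME $\epsilon$-CE*.

## 3 Related Work

The proof of Ortiz et al. [2006] starts from the Lagrange dual and bounds the gain of a round by an optimized auxiliary function. It shows that this function vanishes exactly at fixed points of the update, and that fixed points satisfy the Karush–Kuhn–Tucker (KKT) conditions. It then confines the parameters to a compact set and uses continuity of the auxiliary function at a limit point. A second argument, using the KKT conditions and Pinsker's inequality, transfers convergence to the distributions. Details are given for the first algorithm only. We retain two ingredients, identity (1) and the Jensen bound (3), and prove both below. The other steps are no longer needed. Our comparisons refer to this report rather than its conference version [Ortiz et al., 2007].

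The auxiliary-function analysis of iterative scaling is due to Della Pietra et al. [1997], and the Jensen bound for signed features comes from Collins et al. [2002]. These papers treat equality constraints and take limit points of distributions, an idea we borrow. In their setting the step depends only on the current distribution. With inequalities it also depends on the parameters, which must remain nonnegative, so their continuity argument does not transfer directly. Dudík et al. [2004] handle relaxed constraints by bounding the parameters. Dudík et al. [2007] cover far more general problems by combining convex duality, Bregman divergences and compactness. Here, an explicit lower bound on the gain takes the place of that machinery.

The bound draws on two familiar ideas in optimization. One is to compare a step with a projected gradient step, as in trust-region methods [Conn et al., 2000]. The other is to measure progress by the minimum of a variable and its slack, which is the projected-gradient residual (see Luo and Tseng [1993]).

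Convergence without bounded multipliers is also known for other dual methods [Tseng and Bertsekas, 1991]. Dudík and Gordon [2009] approach exact maximum entropy equilibria by a different, coordinate-wise algorithm and bound its regret. Our contribution is the short proof, and we claim no priority for these phenomena.

## 4 Results

We state the results for games here and prove them in matrix form later. For $\epsilon>0$, they are the results of Ortiz et al. [2006].

**Theorem 1.** *(Representation) For every game and every $\epsilon>0$, there are parameters $\lambda_{k,b,b'}\ge0$ such that the ME $\epsilon$-CE satisfies*
$$P(\boldsymbol a)\ \propto\ \prod_{k=1}^n\exp\Big(\sum_{b'\ne a_k}\lambda_{k,a_k,b'}\big(M_k(\boldsymbol a)-M_k(\boldsymbol a[k:b'])\big)\Big).$$

In a graphical game, the $k$th factor involves only the neighborhood of player $k$, so the equilibrium factors over neighborhoods.

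**Theorem 2.** *(Computation) For every game and every $\epsilon\ge0$, both algorithms of Section 5.2 converge to the ME $\epsilon$-CE from any nonnegative initial parameters.*

## 5 Computing the Equilibrium

### 5.1 Optimization Setup

Write the equilibrium constraints as $Aq\le\epsilon\mathbf 1$. The matrix $A=(a_{ij})$ has a row $i$ for each triple $(k,b,b')$ and a column $j$ for each joint action. Define the *slack* of a distribution $q$ by
$$s(q)=\epsilon\mathbf 1-Aq.$$
Call $q$ *feasible* if $s(q)\ge0$, and let $p^*$ be the feasible distribution of maximum entropy. We use only the following properties.

**Assumption 1** *(Scaling) $\sum_i|a_{ij}|\le1$ for every column $j$.*

**Assumption 2** *(Existence) Some distribution $\tilde p$ has $A\tilde p\le0$.*

**Assumption 3** *(Well-Defined Updates) Every row has a positive entry. If $\epsilon=0$, every row also has a negative entry.*

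These follow from the assumptions of Ortiz et al., who require both signs in every row. They can also be arranged for any game. For the first, divide $A$ and $\epsilon$ by the same large constant. The second is the existence of a $0$-CE. For the third, delete any row with no positive entry, since its constraint always holds. If $\epsilon=0$ and a row has no negative entry, every feasible distribution vanishes on the columns where that row is positive. Delete those columns and repeat.

For $\lambda\ge0$, let
$$p_j(\lambda)=\frac{\exp(-\sum_i\lambda_ia_{ij})}{Z(\lambda)},\qquad f(\lambda)=\ln Z(\lambda)+\epsilon\sum_i\lambda_i,$$
where $Z(\lambda)$ normalizes $p(\lambda)$. The dual objective of Ortiz et al. is $g=-f$. Averaging $\ln Z(\lambda)=-\ln p_j(\lambda)-\sum_i\lambda_ia_{ij}$ over $j$ under any distribution $q$ gives
$$f(\lambda)=H(q)+\mathrm{KL}\big(q\,\|\,p(\lambda)\big)+\lambda\cdot s(q).\tag{1}$$

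### 5.2 Algorithms

Start from any $\lambda^0\ge0$ and write $p^t=p(\lambda^t)$. At round $t$, set
$$W_i^+=\sum_{j:\,a_{ij}>0}p^t_j|a_{ij}|,\qquad W_i^-=\sum_{j:\,a_{ij}<0}p^t_j|a_{ij}|,\qquad W_i=W_i^++W_i^-,$$
and $s_i=s_i(p^t)=\epsilon-W_i^++W_i^-$. Both algorithms put $\lambda^{t+1}=\lambda^t+\delta$.

The *logarithmic gradient* algorithm uses
$$\delta_i=\max(\ln y_i,\,-\lambda_i^t),\tag{L}$$
where $y_i$ is the positive root of $W_i^-y^2+\epsilon y-W_i^+=0$. Assumption 3 ensures that there is exactly one. When $W_i^->0$, it is $\big(\sqrt{4W_i^+W_i^-+\epsilon^2}-\epsilon\big)/(2W_i^-)$, as in the original rule.

The dynamic-step-size *gradient-ascent* algorithm uses
$$\delta_i=\max\big(-s_i/(2W_i),\,-1,\,-\lambda_i^t\big).\tag{G}$$

### 5.3 Convergence

The following lemma contains all that the convergence proof needs to know about the algorithms. It is proved in Appendix 7.1.

**Lemma 1.** *(Progress) Let $\rho_i^t=\min\big(\lambda_i^t,\ s_i(p^t)/2,\ 1\big)$. Under either (L) or (G),*
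$$f(\lambda^t)-f(\lambda^{t+1})\ \ge\ \sum_i(\rho_i^t)^2.\tag{2}$$

Together, (1) and (2) give the main theorem, which includes Theorems 3 and 4 of Ortiz et al. [2006].

**Theorem 3.** *Let $\epsilon\ge0$ and $\lambda^0\ge0$. Under either (L) or (G), the values $g(\lambda^t)$ are nondecreasing and converge to $\sup_{\lambda\ge0}g(\lambda)=-H(p^*)$, and $p^t\to p^*$.*

Appendix 7.2 gives the proof. Theorem 2 is the case in which $A$ comes from a game, and Theorem 1 is deduced in Appendix 7.3.

The 2006 report left open both the case $\epsilon=0$ and the rate of convergence. The same estimates give a rate, which we prove separately in Appendix 7.4.

**Corollary 1.** *(Rate) Let $\epsilon>0$ and $R=\max\big(1,f(\lambda^0),f(\lambda^0)/\epsilon\big)$. Under either rule, for all $t\ge1$,*
$$\mathrm{KL}(p^*\|p^t)\le f(\lambda^t)-H(p^*)\le 4R^2/t.$$

For a game with $\lambda^0=0$, we have $f(\lambda^0)=n\ln m$. Note that $\epsilon$ here is measured after the scaling of Assumption 1.

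## 6 A Price Interpretation

Think of $\lambda_i$ as the price a player attaches to one possible deviation. Then $\rho_i^t$ is negative when the deviation gains more than $\epsilon$, and positive when it gains less than $\epsilon$ but still carries a price. Lemma 1 says that either situation forces progress.

The lemma places no limit on the price of a tight constraint. None is needed, because in (1) that price is multiplied by zero. Prices can indeed diverge. For $\epsilon=0$ and
$$A=\frac12\begin{pmatrix}1&-1&1\\-1&1&1\end{pmatrix},$$
the only feasible distribution is $(\frac12,\frac12,0)$. The distributions $p^t$ converge to it, and since it lacks full support, the parameters have no bounded subsequence.

## 7 Appendix

### 7.1 Proof of Lemma 1

Fix a round and drop the superscript $t$. Note that $0<W_i\le1$ and $s_i\ge-W_i$. Define
$$u_i(x)=\epsilon x+W_i^+(e^{-x}-1)+W_i^-(e^x-1),\qquad v_i(x)=s_ix+W_ix^2.$$
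On $[-1,1]$ we have $e^x\le1+x+x^2$, and therefore $u_i\le v_i$ there.

- *The change in $f$ satisfies*
$$f(\lambda+\delta)-f(\lambda)\le\sum_iu_i(\delta_i).\tag{3}$$
  Pf. Apply $\ln z\le z-1$. Then apply Jensen's inequality for each $j$, with weights $|a_{ij}|$ and the remaining weight at $0$:
$$\ln\frac{Z(\lambda+\delta)}{Z(\lambda)}\le\sum_jp_j\big(e^{-\sum_i\delta_ia_{ij}}-1\big)\le\sum_{i,j}p_j|a_{ij}|\big(e^{-\delta_i\operatorname{sgn}a_{ij}}-1\big).$$
  Add $\epsilon\sum_i\delta_i$.

- *Under either rule,*
$$u_i(\delta_i)\le v_i(x)\quad\text{whenever } |x|\le1\text{ and }x\ge-\lambda_i.\tag{4}$$
  Pf. The function $u_i$ is convex and $u_i'(\ln y_i)=0$. So (L) minimizes $u_i$ on $[-\lambda_i,\infty)$, giving $u_i(\delta_i)\le u_i(x)\le v_i(x)$. Rule (G) minimizes $v_i$ on $[\max(-1,-\lambda_i),\infty)$, and its step lies in $[-1,\frac12]$ because $s_i\ge-W_i$. This gives $u_i(\delta_i)\le v_i(\delta_i)\le v_i(x)$.

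Now take $x=-\rho_i$, which is allowed because $-\frac12\le\rho_i\le\min(\lambda_i,1)$. Either $\rho_i=s_i/2$ or $0\le\rho_i\le s_i/2$, and in both cases $s_i\rho_i\ge2\rho_i^2$. Hence
$$u_i(\delta_i)\le-s_i\rho_i+W_i\rho_i^2\le-\rho_i^2.$$
Substituting in (3) proves (2). ∎

### 7.2 Proof of Theorem 3

Identity (1) with $q=p^*$ gives $f(\lambda)\ge H(p^*)$ for all $\lambda\ge0$. By Lemma 1, $f(\lambda^t)$ therefore decreases to a limit $L\ge H(p^*)$, and $\rho_i^t\to0$ for every $i$.

Let $q$ be the limit of any convergent subsequence of $\{p^t\}$. The limits in the next two items are taken along that subsequence.

- *The distribution $q$ is feasible, and $\lambda^t\cdot s(q)\to0$.*

  Pf. Since $s_i(p^t)\ge2\rho_i^t\to0$, we have $s_i(q)\ge0$. If $s_i(q)>0$, then $\min(\lambda_i^t,s_i(p^t)/2,1)\to0$ forces $\lambda_i^t\to0$. If $s_i(q)=0$, then $\lambda_i^ts_i(q)=0$ for all $t$.

- *$H(q)=L$.*

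  Pf. By (1), $f(\lambda^t)=H(q)+\mathrm{KL}(q\|p^t)+\lambda^t\cdot s(q)$. The last term tends to $0$ by the previous item. The middle term does too, because $p_j^t\to q_j>0$ on the support of $q$.

Thus $q$ is feasible and $H(q)=L\ge H(p^*)$, so $q=p^*$. The simplex is compact and $p^*$ is the only limit point, so $p^t\to p^*$. Finally, $L=H(p^*)$ is a lower bound for $f$ on $\lambda\ge0$ and is the limit of $f(\lambda^t)$, so it is the infimum. Since $g=-f$, the theorem follows. ∎

### 7.3 Proof of Theorem 1

Let $\epsilon>0$. Since $s(\tilde p)\ge\epsilon\mathbf 1$, identity (1) with $q=\tilde p$ gives
$$\epsilon\sum_i\lambda_i^t\le f(\lambda^t)\le f(\lambda^0).\tag{5}$$
So $\{\lambda^t\}$ has a limit point $\lambda^*\ge0$. By continuity and Theorem 3, $p(\lambda^*)=p^*$ and $f(\lambda^*)=H(p^*)$. Writing out the entries of $A$ in $p(\lambda^*)$ gives the stated formula, once the scaling constant is absorbed into $\lambda^*$ and deleted rows are given parameter $0$. ∎

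### 7.4 Proof of Corollary 1

We follow the standard rate argument for surrogate methods [Mairal, 2013]. Peyré [2026] uses the same recursion for Bregman projections.

Let $e_t=f(\lambda^t)-f(\lambda^*)\in[0,R]$. Applying (1) with $q=p^t$ at both $\lambda^*$ and $\lambda^t$, and subtracting, gives
$$(\lambda^*-\lambda^t)\cdot s(p^t)\le-e_t.$$
Put $\theta=e_t/(2R^2)\le1$ and $d=\theta(\lambda^*-\lambda^t)$. By (5), all coordinates of $\lambda^*$ and $\lambda^t$ lie in $[0,R]$. Hence $|d_i|\le\theta R\le1$ and $d_i\ge-\lambda_i^t$, so (4) applies with $x=d_i$. Using (3) and $\sum_iW_i\le1$,
$$e_{t+1}\le e_t-\theta e_t+\theta^2R^2=e_t-\frac{e_t^2}{4R^2}.$$
As long as $e_{t+1}>0$, this implies $1/e_{t+1}\ge1/e_t+1/(4R^2)$. Therefore $e_t\le4R^2/t$. Identity (1) with $q=p^*$ gives $\mathrm{KL}(p^*\|p^t)\le e_t$. ∎
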